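\documentclass{amsart}
\usepackage{amssymb,amsmath,stmaryrd,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\nsub}{\not\sqsubseteq}
\newcommand{\num}[1]{\overline{#1}}
\newcommand{\Tag}{\mathit{Tag}}

\begin{document}

\title{Disunification in the Description Logic $\EL$ modulo General TBoxes is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unification in the Description Logic $\EL$ is NP-complete. Its use for finding
redundancies in ontologies calls for two extensions: background knowledge in the form
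of a general TBox, and negative constraints that exclude unintended unifiers.
We show that the combination of the two is undecidable. This holds for a fixed
ground TBox that consists of two cyclic inclusions, and for problems whose only negative
constraint says that two variables are inequivalent. More precisely, such problems
define exactly the recursively enumerable relations on the concept terms
$\exists r^n.A$. It follows that, modulo this TBox, one cannot decide whether two
unification problems have the same unifiers, nor whether a problem has a unifier that
preserves the concept hierarchy. We also obtain a finitely presented semilattice with
one monotone operator whose word problem is polynomial and whose existential theory,
with constants for the generators, is undecidable.
\end{abstract}

\maketitle

\section{Introduction}

Description logics (DLs) describe the notions of an application domain by
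\emph{concept terms}, which are built from concept names and role names.
The DL $\EL$ offers only the top concept, conjunction and existential restriction.
This suffices for several large biomedical ontologies, and it keeps the subsumption
problem polynomial even in the presence of a \emph{general TBox}, i.e., a finite
set of inclusions between concept terms \cite{Bran04,BaBL05}.

An ontology with many authors may contain the same notion in several guises.
Baader and Narendran \cite{BaNa01} proposed to detect this by \emph{unification}.
For example, the terms
\[
\mathsf{Doctor}\sqcap\exists\,\mathsf{performs}.\mathsf{Surgery}
\quad\text{and}\quad
\mathsf{Doctor}\sqcap\exists\,\mathsf{performs}.(\mathsf{Procedure}\sqcap\mathsf{Invasive})
\]
become equivalent if $\mathsf{Surgery}$ is viewed as a variable and replaced by
$\mathsf{Procedure}\sqcap\mathsf{Invasive}$.
Baader and Morawska \cite{BaMo10} proved that unification in $\EL$ is NP-complete,
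also modulo acyclic TBoxes, and that it has unification type zero. Among the tasks that
they list at the end of their article are the treatment of more expressive TBoxes and the
study of false positives. The second point can be seen in our example. If
$\mathsf{Invasive}$ is a variable too, then replacing it by $\top$ and $\mathsf{Surgery}$
by $\mathsf{Procedure}$ also unifies the terms, but it declares every procedure to be
surgery. To exclude this unifier one adds the constraint
$\mathsf{Surgery}\not\equiv\mathsf{Procedure}$. Solving equations together with such
negative constraints is called \emph{disunification}.

The closest earlier results are due to Baader, Borgwardt and Morawska, who studied the two
extensions separately. Unification stays NP-complete modulo general TBoxes that are
\emph{cycle-restricted}, i.e., that entail no subsumption
$C\sub\exists r_1.\cdots\exists r_n.C$ with $n\geq 1$ \cite{BaBM12}.
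It is also NP-complete for arbitrary general TBoxes if unifiers may be cyclic definitions
with greatest fixpoint semantics \cite{BaFM13}. Without a TBox, disunification is
NP-complete if every negative constraint has a ground side, or if only so-called local
solutions are admitted \cite{BaBM16}. The unrestricted problems are left open in
\cite{BaBM12,BaBM16}. For the DL $\mathcal{FL}_0$, disunification without a TBox is
ExpTime-complete \cite{BaOk12}. Undecidability is known for logics that have all
Boolean operators: for unification in the modal logic $\mathsf K$ with the universal
modality \cite{WoZa08} and, by a recent preprint, in $\mathsf K$ itself \cite{Pawl26}.

In this article we show that no algorithm can provide both extensions in full, although
$\EL$ has neither negation nor disjunction. One small TBox suffices for this, namely
\[
\T_0:=\{\,A\sub\exists r.A,\quad B\sub A\sqcap\exists r.B\sqcap\exists s.B\,\}.
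\]
It can be read as saying that every animal has an animal as its mother, and that every
human is an animal with a human mother and a human father. Modulo $\T_0$ we prove an
analogue of the theorem that the recursively enumerable sets are Diophantine \cite{Mati70}.
If the number $n$ is represented by the term $\exists r^n.A$, then every recursively
enumerable relation is the projection of the solution set of a system of equations and one
disequation (Theorem~\ref{main}). The proof uses both the cycles of $\T_0$ and the
disequation. It does not apply to solvability of plain unification problems, or to
disunification modulo cycle-restricted TBoxes.

The main obstacle is that a solution can attach superfluous branches to a term, and that
constraints cannot point at individual subterms. They can only say that \emph{no}
subterm of one kind is subsumed by \emph{any} subterm of another kind. We overcome this
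by giving subterms \emph{addresses}, which turn such a global condition into a comparison
between neighbours. Superfluous branches then only cause a simulated counter to lose part
of its value. Such losses are detected by a conservation argument that we take from the
theory of reset nets and lossy counter machines \cite{DuFS98,Mayr03}.

Section~\ref{defs} defines disunification, and Section~\ref{subs} collects properties
of subsumption modulo $\T_0$. Section~\ref{machines} prepares the counter machines, which
are encoded in Section~\ref{encoding}. In Section~\ref{decision} we derive the main theorem
and its consequences for unification. Section~\ref{semilattices} reduces the number of roles
to one and states the result for semilattices with monotone operators.

\section{Disunification in $\EL$}\label{defs}

\subsection{Concept terms and TBoxes}

\emph{Concept terms} are built from concept names by the constructors $\top$,
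$C\sqcap D$ and $\exists t.C$, where $t$ is a role name. An interpretation $\I$ has a
nonempty domain, and it maps concept names to subsets of this domain and role names to binary
relations on it. The term $\top$ denotes the domain, $\sqcap$ denotes intersection, and
$(\exists t.C)^\I$ is the set of elements with a $t$-successor in $C^\I$.
For a word $w=t_1\cdots t_n$ of role names, $\exists w.C$ abbreviates
$\exists t_1.\cdots\exists t_n.C$, which is $C$ if $n=0$.

Concept names and existential restrictions are called \emph{atoms}. Every concept term is a
conjunction of atoms, its \emph{top-level atoms}, where the empty conjunction is $\top$.
The \emph{role depth} of a term is the maximal nesting of existential restrictions in it.

A \emph{general TBox} $\T$ is a finite set of inclusions $C\sub D$. Its models are the
interpretations with $C^\I\subseteq D^\I$ for all these inclusions. We write
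$C\sub_\T D$ if $C^\I\subseteq D^\I$ holds in all models of $\T$, and $C\equiv_\T D$
if $C\sub_\T D$ and $D\sub_\T C$. These relations are decidable in polynomial time
\cite{Bran04}.

\subsection{Disunification problems}

The concept names are partitioned into \emph{constants} and \emph{variables}. Terms and
TBoxes without variables are \emph{ground}. In particular, $A$ and $B$ are constants, and
$\T_0$ is ground. A \emph{substitution} maps variables to concept terms and is extended to
terms homomorphically.

\begin{defi}
A \emph{disunification problem} $\Gamma$ is a finite set of \emph{subsumptions} $C\sub^? D$
and \emph{dissubsumptions} $C\nsub^? D$. A substitution $\sigma$ is a \emph{solution} of
$\Gamma$ modulo the ground TBox $\T$ if $\sigma(C)\sub_\T\sigma(D)$ holds for all its
subsumptions and for none of its dissubsumptions. If there are no dissubsumptions, then
$\Gamma$ is a \emph{unification problem}, and its solutions are called \emph{unifiers}.
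\end{defi}

An equation $C\equiv^? D$ abbreviates two subsumptions. Conversely, $C\sub_\T D$ iff
$C\sqcap D\equiv_\T C$, and so one could equally work with equations and disequations.

For disunification it may matter which symbols are allowed in solutions \cite{BaBM16}.
This is not the case for our results. Call a term \emph{basic} if it contains no names other
than $A,B,r,s$, and a substitution basic if its values are. Our soundness proof applies to
arbitrary substitutions, whereas our completeness proof yields basic ones.

\section{Subsumption modulo $\T_0$}\label{subs}

From here to the end of Section~\ref{decision}, the symbols $\sub$ and $\equiv$ between
terms stand for $\sub_{\T_0}$ and $\equiv_{\T_0}$.

We use the usual canonical model. For a term $C$, let $C^+$ consist of its top-level
atoms, together with $\exists r.A$ if $A$ or $B$ is among them, and with
$A,\exists r.B,\exists s.B$ if $B$ is among them. The interpretation $\I_0$ has all concept
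terms as its domain. The term $C$ belongs to a concept name iff this name is in $C^+$, and
$C'$ is a $t$-successor of $C$ iff $\exists t.C'\in C^+$. \emph{Paths} from a term are
always paths in $\I_0$. The following lemma is a special case of the structural
characterization of subsumption in \cite{BaBM12}.

\begin{lem}\label{struct}
Let $C,C_1,\ldots,C_n,D$ be concept terms and $E$ an atom.
\begin{enumerate}[\upshape(1)]
\item $C\sub D$ iff $C\in D^{\I_0}$.
\item $C_1\sqcap\ldots\sqcap C_n\sub E$ iff $C_i\sub E$ for some $i$.
\item $\exists t.C\sub E$ iff $E=\exists t.E'$ for a term $E'$ with $C\sub E'$.
\item $A\sub D$ iff $D$ contains no names other than $A,r$, and $B\sub D$ iff $D$ is basic.
\end{enumerate}
\end{lem}

\begin{proof}
By construction $\I_0$ is a model of $\T_0$, and induction on $C$ gives $C\in C^{\I_0}$.
Thus $C\sub D$ implies $C\in D^{\I_0}$. The converse follows by induction on $D$, since $C$
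is subsumed by every element of $C^+$. Now (2) follows from
$(C_1\sqcap\ldots\sqcap C_n)^+=C_1^+\cup\ldots\cup C_n^+$, and (3) from
$(\exists t.C)^+=\{\exists t.C\}$. For (4), the element $A$ belongs to no name but $A$, and
its only outgoing edge is an $r$-loop. The element $B$ belongs exactly to the names $A$ and $B$,
and its outgoing edges are an $r$-loop, an $s$-loop and an $r$-edge to $A$.
\end{proof}

The term $\num n:=\exists r^n.A$ is called the \emph{numeral} of $n\in\NN$. The \emph{value}
of a term $C$ is
\[
\nu(C):=\min\{n\mid C\sub\num n\}\in\NN\cup\{\infty\}.
\]
Note that $C\sub\exists r^j.D$ implies $\nu(C)\leq j+\nu(D)$.

\begin{lem}\label{numerals}\hfill
\begin{enumerate}[\upshape(1)]
\item $\num m\sub\num n$ iff $m\leq n$.
\item If $A\sub E$, $C\nsub E$ and $\nu(C)<\infty$, then $\nu(E)<\nu(C)$.
\item $E$ is equivalent to a numeral iff $A\sub E$ and $E\sub\exists r.E$.
\end{enumerate}
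\end{lem}

\begin{proof}
Let $A\sub E$, so that $E$ contains no names other than $A,r$. For each $j$ there is exactly
one $r^j$-path from $\num n$, and it ends in $A^{\I_0}$ iff $j\geq n$. Hence $\num n\sub E$
iff $A$ does not occur in $E$ at a depth smaller than $n$. Moreover, an occurrence of $A$
at depth $j$ implies $E\sub\num j$. This proves (1). It also proves (2), because
$C\nsub E$ implies $\num{\nu(C)}\nsub E$.

Numerals satisfy the conditions in (3) by (1). Conversely, assume that $E$ satisfies them.
Then there are arbitrarily long paths from $E$, and so $A$ must occur in $E$. If $n$ is the
least depth of an occurrence, then $E\equiv\num n$.
\end{proof}

Thus a numeral becomes more general when it is prefixed with $\exists r$. The terms that
will serve as addresses behave in the opposite way.

\begin{lem}\label{address}
Let $w$ be a nonempty word. If $\exists w.Z\sub Z$ and $Z\sub E$, then $\exists w.E\sub E$.
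\end{lem}

\begin{proof}
We have $\exists w^n.Z\sub E$ for all $n$. Choose $n$ larger than the role depth of $E$.
By repeated use of Lemma~\ref{struct}(3), $E$ contains no concept names, and each of its
branches is labelled with a prefix of $w^n$. Hence $E\equiv\exists v.\top$, where $v$ is the
longest of these labels. The claim follows since $v$ is a prefix of $wv$.
\end{proof}

We say that $C$ \emph{separates} the pair of terms $(P,N)$ if $P\sub C$ and $N\nsub C$.
Intuitively, $P$ limits what $C$ may contain, while $N$ forces $C$ to contain something.

\begin{lem}\label{separate}\hfill
\begin{enumerate}[\upshape(1)]
\item If $C$ separates $(P_1\sqcap\ldots\sqcap P_n,N)$, then a top-level atom of $C$
separates $(P_i,N)$ for some $i$.
\item If $C$ separates $(P\sqcap D,N\sqcap D)$, then a top-level atom of $C$ separates $(P,N)$.
\item If $C$ separates $(\exists w.P,\exists w.N)$, then $C\sub\exists w.E$ for an atom $E$
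that is a subterm of $C$ and separates $(P,N)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), choose a top-level atom $E$ of $C$ with $N\nsub E$, and apply Lemma~\ref{struct}(2).
Part (2) follows from (1), since no term separates $(D,N\sqcap D)$. Part (3) is shown by induction
on $w$. For the empty word it is an instance of (1). If $w=tw'$, then (1) and
Lemma~\ref{struct}(3) yield a top-level atom $\exists t.C'$ of $C$ such that $C'$ separates
$(\exists w'.P,\exists w'.N)$.
\end{proof}

\section{Conservative counter machines}\label{machines}

A \emph{conservative machine} $\M$ with $k\geq1$ counters has finitely many control states,
among them an initial state and a different final state, and finitely many transitions
$(p,o,p')$. Here $p,p'$ are control states, and $o\in\{-1,0,1,\mathsf z\}^k$ is a tuple whose
integer entries add up to $0$. The transition leads from $(p,\vec c\,)$ to $(p',\vec c\,')$,
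where $\vec c,\vec c\,'\in\NN^k$, if $c_j'=c_j+o_j$ for all integer entries $o_j$, and
$c_j=c_j'=0$ whenever $o_j=\mathsf z$. The machine \emph{accepts} $\vec n\in\NN^k$ if it has
a run from the initial to the final state that starts and ends with the counter values $\vec n$.

\begin{lem}\label{re}
For every recursively enumerable $S\subseteq\NN^m$ one can effectively construct a
conservative machine such that $S$ is the projection of its set of accepted tuples
to the first $m$ coordinates.
\end{lem}

\begin{proof}
There is a counter machine with increments, decrements and zero tests that halts exactly on the
inputs from $S$ \cite{Mins67}. We may assume that it first tests its auxiliary counters for zero,
works on a copy of the input, and clears the auxiliary counters before it halts. It then halts
with the counter values that it started with. Add one more counter, which is decremented with
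every increment and incremented with every decrement. Every halting run remains possible if the
new counter starts with a sufficiently large value, and this value is restored at the end.
\end{proof}

Our encoding treats the counters one at a time. To this end we define a finite directed graph
$(Q,\to)$. Its \emph{nodes} are the pairs $(x,j)$, where $1\leq j\leq k$ and $x$ is a transition
of $\M$ or one of the symbols $\mathsf{in},\mathsf{out}$. Its edges are
\begin{itemize}
\item $(x,j)\to(x,j+1)$ for $j<k$;
\item $(\mathsf{in},k)\to(\tau,1)$ if the transition $\tau$ starts in the initial state;
\item $(\tau,k)\to(\tau',1)$ if the transition $\tau'$ starts where $\tau$ ends;
\item $(\tau,k)\to(\mathsf{out},1)$ if the transition $\tau$ ends in the final state.
\end{itemize}
Each node carries an instruction, where $V_1,\ldots,V_k$ are variables. The node $(\mathsf{in},j)$
\emph{loads $V_j$}, and $(\mathsf{out},j)$ \emph{adds $0$}. For $\tau=(p,o,p')$, the node $(\tau,j)$
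\emph{loads $A$} if $o_j=\mathsf z$, and it \emph{adds $o_j$} otherwise.

\begin{defi}
A \emph{trace} for $\vec n\in\NN^k$ consists of nodes $q_1\to\cdots\to q_h$ with
$q_1=(\mathsf{in},1)$ and $q_h=(\mathsf{out},k)$, and of numbers $c_1,\ldots,c_h\in\NN$, such that
\begin{enumerate}[(T1)]
\item $c_i\leq n_j$ if $q_i$ loads $V_j$, and $c_i\leq 0$ if $q_i$ loads $A$;
\item $c_i\leq c_{i-k}+\delta$ if $q_i$ adds $\delta$ (in which case $i>k$);
\item $c_i\geq n_j$ if $q_i=(\mathsf{out},j)$.
\end{enumerate}
It is \emph{exact} if all these inequalities are equalities.
\end{defi}

A trace describes a run in which the counters may lose value. As in \cite{DuFS98,Mayr03},
conservation of their sum shows that no loss actually occurs.

\begin{lem}\label{traces}
If $\M$ accepts $\vec n$, then there is an exact trace for $\vec n$. If there is a trace for
$\vec n$, then $\M$ accepts $\vec n$.
\end{lem}

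\begin{proof}
For the first claim, list the tuples of counter values of an accepting run, and repeat the last one.
For the second, cut $c_1,\ldots,c_h$ into blocks of length $k$. The first block has a sum of at
most $n_1+\cdots+n_k$, and the last block has at least this sum. For $i>k$ we have
$c_i\leq c_{i-k}+\delta$ if $q_i$ adds $\delta$, and $c_i=0\leq c_{i-k}$ otherwise.
The numbers $\delta$ of a block add up to $0$, and so the sum never increases from one block to the
next. Consequently all these inequalities are equalities, and the first and the last block are
$\vec n$. In particular, $c_{i-k}=0$ whenever $q_i$ loads $A$. Thus the blocks before the last one
form an accepting run.
\end{proof}

\section{A disunification problem that simulates a machine}\label{encoding}

A trace will be represented by nested terms $\ell_1,d_1,\ell_2,d_2,\ldots$. The \emph{cell} $\ell_i$
has the value $c_i+2$ and contains $\exists sr.d_i$. The \emph{relay} $d_i$ contains
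$\exists ssr.\ell_{i+1}$. If $q_i$ adds $\delta$, then $\ell_i$ also contains
$\exists r^{\delta+2}.e_i$ for a term $e_i$, the \emph{probe}. We want to enforce
\[
\nu(e_i)<\nu(d_{i-k})<\nu(\ell_{i-k}),
\]
which gives $\nu(\ell_i)\leq\nu(\ell_{i-k})+\delta$. What the constraints can say, however, is only that
no cell is subsumed by any relay, and no relay by any probe. The following example shows how an address
bridges this gap.

\begin{exa}
Let $d=\num n\sqcap\exists(sr)^a.\top$ and $\ell=\num m\sqcap\exists sr.d$. The second conjunct of $d$
is its address. Whatever $a$ is, the address subsumes $\ell$. Thus $\ell\nsub d$ forces $n<m$.
On the other hand, suitable addresses prevent any constraint between unrelated terms.
For $d^{(n)}=\num n\sqcap\exists(sr)^{2n}.\top$ and $\ell^{(n)}=\num{n+1}\sqcap\exists sr.d^{(n)}$
we have $\ell^{(m)}\nsub d^{(n)}$ for \emph{all} $m,n$. Indeed, a subsumption would require both
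$m+1\leq n$ and $2n\leq 2m+1$.
\end{exa}

Fix a conservative machine $\M$ with graph $(Q,\to)$. The problem $\Gamma_\M$ has the variables
$V_1,\ldots,V_k$, $X$, $Z$, $Z_{-1}$, $Z_0$, $Z_1$, and $L_q,R_q$ for $q\in Q$.
The variables $L_q$ and $R_q$ collect the cells and the relays of the node $q$, and $Z$ and the $Z_\delta$
supply addresses. The variable $X$ will be subsumed by $\exists r.\ell$ for every defective cell $\ell$.
Number the nodes by an injection $\iota:Q\to\{1,2,\ldots\}$, and define
\begin{gather*}
L:=\bigsqcap_{q\in Q}L_q,\qquad R:=\bigsqcap_{q\in Q}R_q,\qquad L_q^\to:=\bigsqcap_{q\to q'}L_{q'},\\
\Tag_q:=\exists s^{2+\iota(q)}r.\top,\qquad B^-:=A\sqcap\exists r.B\sqcap\exists s.B,\\
G_q:=\begin{cases}\top&\text{if }q=(\mathsf{out},k),\\
\exists r.(\exists r.A\sqcap Z\sqcap\exists ss.X)&\text{otherwise.}\end{cases}
\end{gather*}
For $\delta\in\{-1,0,1\}$, the word that leads from $d_{i-k}$ to $e_i$ is
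\[
w_\delta:=(ssr\,sr)^{k-1}\,ssr\,r^{\delta+2}.
\]
A cell of the node $q$ must contain three atoms, which separate the three pairs $(P_q^a,N_q^a)$ in the
following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|l|l|l|}
\hline
 & P_q^a & N_q^a\\ \hline\hline
a=1 & \exists ssr.B & \exists ssr.B^-\\ \hline
a=2,\ q\text{ loads }U & \exists r^2.U & \exists r^3.U\\ \hline
a=2,\ q\text{ adds }\delta & \exists r^{\delta+1}.\exists r.(A\sqcap Z_\delta) & \exists r^{\delta+1}.R\\ \hline
a=3 & \exists s.R_q & \exists s.(L\sqcap G_q)\\ \hline
\end{array}
\]

\begin{defi}
The problem $\Gamma_\M$ consists of the following constraints, for all $1\leq j\leq k$,
$\delta\in\{-1,0,1\}$, $q\in Q$ and $a\in\{1,2,3\}$:
\begin{gather}
A\sub^?V_j,\qquad V_j\sub^?\exists r.V_j,\qquad \exists sr.Z\sub^?Z,\qquad
  \exists w_\delta.Z_\delta\sub^?Z_\delta,\label{c:aux}\\
\exists r.B\sub^?L_q,\qquad \exists r.(\Tag_q\sqcap P_q^1\sqcap P_q^2\sqcap P_q^3)\sub^?L_q,\label{c:cell}\\
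\exists r.(\exists r.A\sqcap Z\sqcap\exists ss.L_q^\to)\sub^?R_q,\label{c:relay}\\
X\sub^?\exists r.\Bigl(\Tag_q\sqcap N_q^a\sqcap\bigsqcap_{b\neq a}P_q^b\Bigr),\label{c:X}\\
X\nsub^?L_{(\mathsf{in},1)},\qquad L_{(\mathsf{out},j)}\nsub^?\exists r^2.V_j.\label{c:neg}
\end{gather}
\end{defi}

\begin{lem}[Soundness]\label{sound}
If $\sigma$ is a solution of $\Gamma_\M$ modulo $\T_0$, then $\M$ accepts a tuple $\vec n$ with
$\sigma(V_j)\equiv\num{n_j}$ for all $j$.
\end{lem}

\begin{proof}
In this proof, the terms of $\Gamma_\M$ stand for their images under $\sigma$. By \eqref{c:aux} and
Lemma~\ref{numerals}(3), there is a tuple $\vec n$ with $V_j\equiv\num{n_j}$. By Lemma~\ref{traces}
it suffices to find a trace for $\vec n$.

Call a term $\ell$ a \emph{$q$-cell} if $\exists r.\ell$ separates $(L_q,X)$. Since
$\exists r.B\sub L_q$, every atom that separates $(L_q,X)$ has the form $\exists r.\ell$.
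We claim that, for every $q$-cell $\ell$, there is a term $d$ such that the following hold.
\begin{enumerate}[(a)]
\item $\ell\sub\exists sr.d$ and $R\sub\exists r.d$.
\item If $q\neq(\mathsf{out},k)$, then $d\sub\exists ssr.\ell'$ for a proper subterm $\ell'$ of $\ell$
that is a $q'$-cell for some $q'$ with $q\to q'$.
\item $\nu(\ell)\geq2$, and $\nu(d)<\nu(\ell)$ if $\nu(\ell)$ is finite.
\item If $q$ loads $U$, then $\nu(\ell)\leq\nu(U)+2$.
\item If $q$ adds $\delta$, then there is a term $e$ with $\ell\sub\exists r^{\delta+2}.e$,
$A\sqcap Z_\delta\sub e$ and $R\nsub\exists r.e$.
\end{enumerate}

To prove the claim, note that \eqref{c:cell} gives $\Tag_q\sqcap P_q^1\sqcap P_q^2\sqcap P_q^3\sub\ell$.
By \eqref{c:X} and $X\nsub\exists r.\ell$, this subsumption fails when one $P_q^a$ is replaced by $N_q^a$.
Hence, by Lemma~\ref{separate}(2), each of the pairs $(P_q^a,N_q^a)$ is separated by a top-level atom
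of $\ell$. We consider the pairs in turn.

\emph{The pair $a=1$.} By Lemma~\ref{separate}(3), $\ell\sub\exists ssr.E$ for an atom $E$ that separates
$(B,B^-)$. This atom is basic, and every basic atom other than $B$ subsumes $B^-$. Therefore
$\ell\sub\exists ssr.B$.

\emph{The pair $a=2$.} Assume that $q$ loads $U$, and let $U\equiv\num n$. The separating atom $E$ satisfies
$A\sub\num{n+2}\sub E$ and $\num{n+3}\nsub E$. Lemma~\ref{numerals}(2) gives
$\nu(\ell)\leq\nu(E)\leq n+2$, which is (d). If $q$ adds $\delta$, then Lemma~\ref{separate}(3) yields
an atom $E$ with $\ell\sub\exists r^{\delta+1}.E$ that separates $(\exists r.(A\sqcap Z_\delta),R)$.
It has the form $\exists r.e$, and this proves (e).

\emph{The pair $a=3$.} By Lemma~\ref{separate}(3), $\ell\sub\exists s.E$ for an atom $E$ that is a subterm
of $\ell$ and separates $(R_q,L\sqcap G_q)$. By \eqref{c:relay}, it has the form $\exists r.d$ with
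\begin{equation}\label{d:shape}
\exists r.A\sqcap Z\sqcap\exists ss.L_q^\to\sub d.
\end{equation}
This proves (a). If $q\neq(\mathsf{out},k)$, then $G_q\nsub\exists r.d$ means that \eqref{d:shape} fails when
$L_q^\to$ is replaced by $X$. Applying parts (2), (3) and (1) of Lemma~\ref{separate}, in this order, gives (b).

For (c), observe that $L\sub\exists r.\ell$ and $L\nsub\exists r.d$ imply $\ell\nsub d$. Choose a top-level atom
$E$ of $d$ with $\ell\nsub E$. By Lemma~\ref{struct}(2), it subsumes one of the three conjuncts on the left of
\eqref{d:shape}. If $Z\sub E$, then Lemma~\ref{address} gives $\ell\sub\exists sr.E\sub E$. If
$\exists ss.L_q^\to\sub E$, then \eqref{c:cell} gives $\ell\sub\exists ssr.B\sub\exists ss.L_q^\to\sub E$.
Both contradict the choice of $E$, and so $\exists r.A\sub E$. It follows that $\ell\nsub\exists r.A$,
i.e., $\nu(\ell)\geq2$. If $\nu(\ell)$ is finite, then Lemma~\ref{numerals}(2) yields
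$\nu(d)\leq\nu(E)<\nu(\ell)$. This completes the proof of the claim.

By \eqref{c:neg}, some top-level atom of $L_{(\mathsf{in},1)}$ separates $(L_{(\mathsf{in},1)},X)$.
Thus there is a $q_1$-cell $\ell_1$ for $q_1=(\mathsf{in},1)$. Repeated use of the claim yields nodes
$q_1\to q_2\to\cdots$ with $q_i$-cells $\ell_i$ and corresponding terms $d_i$. Since the cells become smaller,
this process ends, and by (b) it ends with a node $q_h=(\mathsf{out},k)$.

Put $c_i:=\nu(\ell_i)-2$, which is not negative by (c). We show by induction on $i$ that $c_i$ is finite and
satisfies (T1) and (T2). For a loading node this is (d). Assume that $q_i$ adds $\delta$, and let $e$ be given
by (e). From $R\sub\exists r.d_{i-k}$ and $R\nsub\exists r.e$ we obtain a top-level atom $E$ of $e$ with
$d_{i-k}\nsub E$. By (a), (b) and (e) we have $d_{i-k}\sub\exists w_\delta.e\sub\exists w_\delta.E$.
Hence Lemma~\ref{address} excludes $Z_\delta\sub E$, and $A\sqcap Z_\delta\sub E$ leaves only $A\sub E$.
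By induction and (c), $\nu(d_{i-k})<\nu(\ell_{i-k})<\infty$. Now Lemma~\ref{numerals}(2) gives
$\nu(e)\leq\nu(E)<\nu(d_{i-k})$, and therefore
\[
\nu(\ell_i)\leq\nu(e)+\delta+2\leq\nu(\ell_{i-k})+\delta.
\]

Finally, let $q_i=(\mathsf{out},j)$. Then $L_{q_i}\sub\exists r.\ell_i\sub\num{c_i+3}$, whereas
$L_{q_i}\nsub\num{n_j+2}$ by \eqref{c:neg}. Thus $c_i\geq n_j$, which is (T3).
\end{proof}

\begin{lem}[Completeness]\label{complete}
If $\M$ accepts $\vec n$, then $\Gamma_\M$ has a basic solution $\sigma$ modulo $\T_0$ with
$\sigma(V_j)=\num{n_j}$ for all $j$.
\end{lem}

\begin{proof}
Let $q_1,\ldots,q_h$ and $c_1,\ldots,c_h$ form an exact trace for $\vec n$. If $q_i$ is a loading node, put
$E_i:=\num{c_i+2}$. If $q_i$ adds $\delta$, put
\[
e_i:=\num{c_{i-k}}\sqcap\exists w_\delta^{\,2c_{i-k}+2}.\top\qquad\text{and}\qquad
E_i:=\exists r^{\delta+2}.e_i.
\]
For $i=h,\ldots,1$ define
\begin{align*}
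d_i&:=\num{c_i+1}\sqcap\exists(sr)^{2c_i+2}.\top\sqcap\exists ssr.\ell_{i+1},\\
\ell_i&:=\Tag_{q_i}\sqcap\exists ssr.B\sqcap E_i\sqcap\exists sr.d_i,
\end{align*}
where the last conjunct of $d_h$ is omitted. Since the trace is exact, $\nu(\ell_i)=c_i+2$ and
$\nu(d_i)=c_i+1$. The only $sr$-path from $\ell_i$ leads to $d_i$. The only $ssr$-path from $d_i$ leads to
$\ell_{i+1}$, and there is none from $d_h$. We first show that the addresses do their job:
\begin{equation}\label{antichain}
\ell_m\nsub d_i\quad\text{and}\quad d_m\nsub e_i\qquad\text{whenever these terms are defined.}
\end{equation}

Assume that $\ell_m\sub d_i$. Comparing values gives $c_m<c_i$. Moreover, there is an $(sr)^{2c_i+2}$-path
from $\ell_m$. It goes to $d_m$ and continues in the address of $d_m$. Hence $2c_i+1\leq2c_m+2$, which
contradicts $c_m<c_i$.

Assume that $d_m\sub e_i$, where $q_i$ adds $\delta$, and let $c:=c_{i-k}$. Comparing values gives $c_m<c$.
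Moreover, there is a $w_\delta^{2c+2}$-path from $d_m$. It goes to $\ell_{m+k}$, follows $\delta+2\geq1$
edges labelled $r$, and then takes an $s$-edge. Among the terms that are reached from $\ell_{m+k}$ by one
or more $r$-edges, only a probe $e_{m+k}$ can have an $s$-successor. Its distance from $\ell_{m+k}$ is
$\delta+2$ only if $q_{m+k}$ adds $\delta$. The rest of the path therefore runs in the address
$\exists w_\delta^{2c_m+2}.\top$. Hence $2c+1\leq2c_m+2$, which contradicts $c_m<c$.
This proves \eqref{antichain}.

Let $H:=2\max_ic_i+2$, and define
\begin{gather*}
\sigma(V_j):=\num{n_j},\qquad\sigma(Z):=\exists(sr)^H.\top,\qquad\sigma(Z_\delta):=\exists w_\delta^H.\top,\\
\sigma(L_q):=\bigsqcap_{i:\,q_i=q}\exists r.\ell_i,\qquad\sigma(R_q):=\bigsqcap_{i:\,q_i=q}\exists r.d_i.
\end{gather*}
From now on, these variables stand for their images. The constraints \eqref{c:aux} clearly hold.
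The constraints \eqref{c:cell} hold because $\ell_i$ is basic and its four conjuncts subsume
$\Tag_{q_i},P_{q_i}^1,P_{q_i}^2,P_{q_i}^3$, respectively. In the same way \eqref{c:relay} holds, because the
conjuncts of $d_i$ subsume $\exists r.A$, $Z$ and $\exists ss.L_{q_i}^\to$, respectively.
The node $(\mathsf{out},j)$ occurs exactly once in the trace, and so $\nu(L_{(\mathsf{out},j)})=n_j+3$.
This gives $L_{(\mathsf{out},j)}\nsub\exists r^2.V_j$.

It remains to define $\sigma(X)$. Let $F(X)$ be the conjunction of all right-hand sides of \eqref{c:X}, and put
\[
X_0:=B,\qquad X_{n+1}:=F(X_n),\qquad\sigma(X):=X_h.
\]
Since $X_1$ is basic, we have $X_0\sub X_1$. Monotonicity of the constructors gives $X_n\sub F(X_n)$ for all
$n$, and so \eqref{c:X} holds. We prove by downward induction on $i$ that
\begin{equation}\label{escape}
X_{h-i+1}\nsub\exists r.\ell_i\qquad(1\leq i\leq h).
\end{equation}
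For $i=1$ this is the remaining dissubsumption of \eqref{c:neg}.

Assume that \eqref{escape} fails for $i$. By Lemma~\ref{struct} there are $q$ and $a$ such that
\[
\Tag_q\sqcap N_q^a\sqcap\bigsqcap_{b\neq a}P_q^b\ \sub\ \ell_i,
\]
where $X$ is replaced by $X_{h-i}$. Each of the four top-level atoms of $\ell_i$ then subsumes one of the four
conjuncts on the left. Associate the word $sss$ with the tags, and the words $ssr$, $r$, $sr$ with the indices
$1$, $2$, $3$. Each of the terms $\Tag_q$, $P_q^b$, $N_q^b$ has no path labelled with any of these four words
except its own, and the four atoms of $\ell_i$ do have paths labelled with $sss$, $ssr$, $r$, $sr$, respectively.
Thus each atom subsumes the conjunct with the same word. In particular $\Tag_q\sub\Tag_{q_i}$, which implies
$q=q_i$. We distinguish three cases.
\begin{enumerate}[(1)]
\item If $a=1$, we obtain $B^-\sub B$, which is false.
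\item If $a=2$, then $N_q^2\sub E_i$. For a loading node this says $\num{c_i+3}\sub\num{c_i+2}$, which is false.
For an adding node it gives $R\sub\exists r.e_i$, and hence $d_m\sub e_i$ for some $m$. This contradicts
\eqref{antichain}.
\item If $a=3$, then $L\sqcap G_q\sub\exists r.d_i$. By \eqref{antichain} we have $L\nsub\exists r.d_i$, and so
$G_q\sub\exists r.d_i$. This is impossible for $i=h$, where $G_q=\top$. For $i<h$ it implies
$\exists r.A\sqcap Z\sqcap\exists ss.X_{h-i}\sub\exists ssr.\ell_{i+1}$. There is no $ss$-path from $\exists r.A$
or from $Z$. Hence $X_{h-i}\sub\exists r.\ell_{i+1}$, which contradicts the induction hypothesis.\qedhere
\end{enumerate}
\end{proof}

\section{The decision problem}\label{decision}

The problem $\Gamma_\M$ has $k+1$ dissubsumptions. They can be merged into one.

\begin{lem}\label{merge}
Given terms $C_1,D_1,\ldots,C_n,D_n$, one can construct terms $C,D$, using no new names except $r,s$, such that
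every substitution $\sigma$ satisfies $\sigma(C)\nsub\sigma(D)$ iff it satisfies
$\sigma(C_i)\nsub\sigma(D_i)$ for all $i$.
\end{lem}

\begin{proof}
Choose distinct nonempty words $u_1,\ldots,u_n$ of equal length over $\{r,s\}$, and put
\[
C:=\bigsqcap_i\exists r.\Bigl(\exists u_i.C_i\sqcap\bigsqcap_{j\neq i}\exists u_j.D_j\Bigr),\qquad
D:=\exists r.\bigsqcap_j\exists u_j.D_j.
\]
By Lemma~\ref{struct}, $\sigma(D)$ subsumes $\sigma(C)$ iff it subsumes one of its $n$ conjuncts, and it subsumes
the $i$th conjunct iff $\sigma(C_i)\sub\sigma(D_i)$.
\end{proof}

\begin{thm}\label{main}
For a set $S\subseteq\NN^m$, the following are equivalent.
\begin{enumerate}[\upshape(1)]
\item $S$ is recursively enumerable.
\item There is a unification problem $\Gamma$, with $V_1,\ldots,V_m,Y,Y'$ among its variables, that has the
following property. If $\sigma$ ranges over the unifiers of $\Gamma$ modulo $\T_0$ with
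$\sigma(Y)\not\equiv\sigma(Y')$, then $(\sigma(V_1),\ldots,\sigma(V_m))$ ranges, up to equivalence, exactly over
the tuples $(\num{n_1},\ldots,\num{n_m})$ with $\vec n\in S$.
\end{enumerate}
The problem $\Gamma$ can be constructed effectively from a machine for $S$, such that its only constants and roles
are $A,B,r,s$, and such that \textup{(2)} also holds if $\sigma$ ranges over basic unifiers only.
\end{thm}

\begin{proof}
Since subsumption is decidable, (2) implies (1) by enumeration of substitutions. For the converse, let $\M$ be given
by Lemma~\ref{re}, and apply Lemma~\ref{merge} to the dissubsumptions \eqref{c:neg} of $\Gamma_\M$. Let $\Gamma$
consist of \eqref{c:aux}--\eqref{c:X} and the equations $Y\equiv^?C$ and $Y'\equiv^?C\sqcap D$, where $Y,Y'$ are new
variables. The unifiers of $\Gamma$ that distinguish $Y$ from $Y'$ restrict exactly to the solutions of $\Gamma_\M$.
Now apply Lemmas~\ref{sound} and~\ref{complete}.
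\end{proof}

Apply the theorem to a set $S\subseteq\NN$ that is complete for the recursively enumerable sets, and put
$\Gamma_n:=\Gamma\cup\{V_1\equiv^?\num n\}$. Every unifier of $\Gamma_n$ satisfies $\sigma(Y')\sub\sigma(Y)$. Therefore
\begin{equation}\label{reduction}
n\in S\quad\text{iff}\quad\Gamma_n\cup\{Y\nsub^?Y'\}\text{ has a (basic) solution modulo }\T_0.
\end{equation}

\begin{thm}\label{undecidable}
Disunification in $\EL$ modulo ground general TBoxes is $\Sigma^0_1$-complete, and hence undecidable. This already
holds for the fixed TBox $\T_0$, a fixed number of variables, and a single dissubsumption between two variables.
\end{thm}

In particular, the size of a smallest solution has no computable bound. Thus no notion of locality, however generous,
can reduce the problem to a computable finite set of candidates, as is done in \cite{BaMo10,BaBM12}. Note also that
$\T_0$ has the same models as the two concept definitions $A\doteq A\sqcap\exists r.A$ and
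$B\doteq B\sqcap A\sqcap\exists r.B\sqcap\exists s.B$. The theorem therefore applies to TBoxes in the sense of
\cite{BaMo10} as soon as acyclicity is dropped.

We give two consequences for problems that contain no negative constraints. The first one concerns the set of all
unifiers. Unification type zero means that this set need not have a finite complete subset. Modulo $\T_0$, it cannot
be given \emph{any} computable finite description for which equality of the described sets is decidable.

\begin{cor}
The problem whether two $\EL$-unification problems have the same unifiers modulo $\T_0$ is $\Pi^0_1$-complete.
\end{cor}

\begin{proof}
A difference between the two sets is witnessed by a substitution. By \eqref{reduction}, the problems $\Gamma_n$ and
$\Gamma_n\cup\{Y\sub^?Y'\}$ have the same unifiers iff $n\notin S$.
\end{proof}

The second consequence concerns a natural way of avoiding false positives. A unification problem $\Gamma$ can be read
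as a TBox, with its variables as concept names. If $\T$ is ground and $C\sub_{\T\cup\Gamma}D$, then every unifier
$\sigma$ of $\Gamma$ modulo $\T$ satisfies $\sigma(C)\sub_\T\sigma(D)$. Indeed, a model of $\T$ becomes a model of
$\T\cup\Gamma$ when each variable is reinterpreted by its image. Call $\sigma$ \emph{hierarchy-preserving} if the
converse implication holds for all concept names $C,D$ of $\T\cup\Gamma$. Such a unifier creates only those
subsumptions between names that follow from the constraints.

\begin{cor}
It is undecidable whether an $\EL$-unification problem has a hierarchy-preserving unifier modulo $\T_0$.
\end{cor}

\begin{proof}
Consider the sets $\Delta$ of subsumptions between concept names of $\T_0\cup\Gamma_n$ such that
$\T_0\cup\Gamma_n\cup\Delta$ does not entail $Y\sub Y'$. There are finitely many of them, and they can be computed.
We show that $n\in S$ iff one of the problems $\Gamma_n\cup\Delta$ has a hierarchy-preserving unifier.
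Such a unifier satisfies $\sigma(Y)\nsub\sigma(Y')$, and so $n\in S$ by \eqref{reduction}. Conversely, let $\sigma$
solve $\Gamma_n\cup\{Y\nsub^?Y'\}$, and let $\Delta$ consist of all subsumptions between these names that $\sigma$
solves. Then $\sigma$ is a hierarchy-preserving unifier of $\Gamma_n\cup\Delta$, and it shows that $Y\sub Y'$ is not
entailed.
\end{proof}

\section{Disunification in semilattices with monotone operators}\label{semilattices}

Unification type zero already occurs with a single role \cite{BaMo10}. The same is true for undecidability, at the
price of one more inclusion. Let $t$ be a role name and $A_r,A_s$ new constants. For a term $C$ with roles among $r,s$,
let $C^*$ be obtained by recursively replacing $\exists x.D$ by $\exists t.(A_x\sqcap D^*)$ for $x\in\{r,s\}$.
We apply this translation also to TBoxes and problems, and define
\[
\T_1:=\T_0^*\cup\{\top\sub\exists t.B\}.
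\]
The additional inclusion neutralizes $t$-edges that carry neither of the two labels.

\begin{lem}\label{onerole}\hfill
\begin{enumerate}[\upshape(1)]
\item For basic terms $C,D$ we have $C\sub_{\T_0}D$ iff $C^*\sub_{\T_1}D^*$.
\item $B\sub_{\T_1}E$ iff $E\equiv_{\T_1}C^*$ for a basic term $C$.
\end{enumerate}
\end{lem}

\begin{proof}
In a model of $\T_1$, interpret $x\in\{r,s\}$ by the $t$-edges that end in $A_x$. This gives a model of $\T_0$ in
which each basic term $C$ has the same extension as $C^*$. Hence $C\sub_{\T_0}D$ implies $C^*\sub_{\T_1}D^*$.

For the converse, define an interpretation $\J$ on the pairs $(C,y)$, where $C$ is a basic term and
$y\in\{r,s,\circ\}$. The pair $(C,y)$ belongs to $A$ or $B$ iff $C$ does so in $\I_0$, and it belongs to $A_x$ iff
$y=x$. Its $t$-successors are $(B,\circ)$ and all pairs $(C',x)$ such that $x\in\{r,s\}$ and $C'$ is an $x$-successor
of $C$ in $\I_0$. All other names are empty. By induction on the basic term $D$, we have $(C,y)\in(D^*)^\J$ iff
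$C\in D^{\I_0}$. Thus $\J$ is a model of $\T_1$, and (1) follows from Lemma~\ref{struct}(1).

The implication from right to left in (2) follows from (1) and Lemma~\ref{struct}(4). Assume that
$B\sub_{\T_1}E$, so that $(B,\circ)\in E^\J$. Then $E$ has the following three properties: it contains no names other
than $A,B,A_r,A_s,t$; neither $A_r$ nor $A_s$ is a top-level atom of $E$; and no subterm has both as top-level atoms.
We show by induction on the role depth that every term with these properties is equivalent to the translation of a
basic term. It suffices to consider an atom $\exists t.E'$. By induction, $E'$ is equivalent to $A_r\sqcap C^*$,
$A_s\sqcap C^*$ or $C^*$ for a basic $C$. In the first two cases the atom is equivalent to $(\exists r.C)^*$ or
$(\exists s.C)^*$. In the third it is equivalent to $\top$, since
$\top\sub_{\T_1}\exists t.B\sub_{\T_1}\exists t.C^*$.
\end{proof}

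\begin{thm}\label{single}
Disunification in $\EL$ with one role name is undecidable modulo the fixed ground TBox $\T_1$, already for a single
dissubsumption between two variables.
\end{thm}

\begin{proof}
Extend $\Gamma_n^*\cup\{Y\nsub^?Y'\}$ by a subsumption $B\sub^?W$ for each of its variables $W$. The translation
commutes with substitution. By Lemma~\ref{onerole}, the solutions of this problem modulo $\T_1$ are therefore, up to
equivalence, the translations of the basic solutions of $\Gamma_n\cup\{Y\nsub^?Y'\}$ modulo $\T_0$.
Now apply \eqref{reduction}.
\end{proof}

A \emph{semilattice with monotone operators} is a meet-semilattice with a greatest element and with unary
order-preserving operations. Read $\sqcap$ as the meet, $\top$ as the greatest element and $\exists t$ as an operator.
Then $C\sub_\T D$ holds iff $C\leq D$ holds in every such algebra under every valuation of the concept names that
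satisfies the inequalities of $\T$ \cite{Sofr08}. Hence the terms over $A,B,A_r,A_s,t$, taken modulo $\equiv_{\T_1}$,
form the algebra $\mathbf S$ with generators $a,b,a_r,a_s$, one operator $f$, and the defining relations
\[
a\leq f(a_r\wedge a),\qquad b\leq a\wedge f(a_r\wedge b)\wedge f(a_s\wedge b),\qquad f(b)=1.
\]
The problem in the proof of Theorem~\ref{single} is solvable iff it is solvable in $\mathbf S$, and its
unsolvability is expressed by a quasi-identity.

\begin{cor}
The finitely presented semilattice with one monotone operator $\mathbf S$ has a word problem that is decidable in
polynomial time. In the language with constants for its generators, its existential theory and its set of valid
quasi-identities are undecidable.
\end{cor}

\section{Conclusion}

We have shown that disunification in $\EL$ modulo ground general TBoxes is undecidable. Two cyclic inclusions and one
disequation suffice to define every recursively enumerable relation on numerals. A redundancy test that offers both
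background knowledge and negative constraints must therefore restrict at least one of them, or be incomplete.

The proof indicates which restrictions are promising. It uses a dissubsumption with variables on both sides, which is
excluded in the dismatching problems of \cite{BaBM16}. It also uses the cycles of $\T_0$ in two ways. The cycle at $A$
provides an infinite chain of ever more general terms, which cannot exist without a TBox \cite{BaMo10}. The cycles at
$B$ allow a finite term to solve the recursive constraint on $X$. Our results do not determine which individual TBoxes
have a decidable disunification problem. The TBox $\{B\sub\exists r.B\sqcap\exists s.B\}$ is a simple cyclic case that
our encoding does not cover.

\end{document}
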